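# The Complexity of Integer Programming with a Given Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the integer program $Min\ cx : Ax=b,\ x\in\mathbf N^n$, with $m$ equations, is supplied with a test set but without a feasible solution. We show that any universal test set $\mathcal U$ of $A$, in particular the universal Gröbner basis, solves the program in at most $(2m+1)|\mathcal U|$ steps along multiples of its elements. The running time is polynomial in the length of the input, which includes $\mathcal U$, and the number of arithmetic operations is bounded independently of $b$ and $c$. Such results were known for the Graver basis, which can be exponentially larger. In contrast, if only the reduced Gröbner basis for the cost $c$ is supplied, feasibility cannot be decided in polynomial time unless NP = RP. This holds even when $A$ is sparse with entries $0,1,2$ and the basis has $O(n)$ elements of bounded norm. The languages that reduce to this feasibility problem are exactly those in the class UP.

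KEY WORDS: INTEGER PROGRAMMING, TEST SETS, REDUCED GRÖBNER BASIS, UNIVERSAL GRÖBNER BASIS, COMPUTATIONAL COMPLEXITY.

## 1 Introduction

Let $A$ be an $m\times n$ integer matrix of rank $m$. We write $\mathrm{IP}_{\{A,c\}}(b)$ for the program $Min\ cx : Ax=b,\ x\in\mathbf N^n$, and we call its set of feasible solutions a *fiber*. A *test set* for the family $\mathrm{IP}_{\{A,c\}}$ is a finite set of vectors by which every non-optimal point of every fiber can be improved. Test sets can be expensive to compute. This paper asks whether the programs become easy once that expense has been paid.

Following Conti and Traverso [4], Thomas [18] described the unique minimal test set of $\mathrm{IP}_{\{A,c\}}$, its *reduced Gröbner basis* $\mathcal G_c$. With ties in cost broken by a term order, it consists of the vectors $\alpha-\beta$, where $\alpha$ is a component-wise minimal non-optimal point and $\beta$ is the optimum in the fiber of $\alpha$. The union $\mathcal G$ of these bases over all costs is the *universal Gröbner basis*. Up to sign there are inclusions
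$$\mathcal G_c\subseteq\mathcal G\subseteq\mathcal H\subseteq\mathcal R,$$
where $\mathcal H$ is the Graver basis and $\mathcal R$ is the Schrijver test set [18, Section 3]. It was later shown that integer programs can be solved in polynomial time when $\mathcal H$ is part of the input [6], [10], [11]. Those proofs write a kernel vector as a sign-compatible sum of elements of $\mathcal H$, which is not possible with the two smaller sets.

We show that tractability begins at the second term of this chain. Given $\mathcal G$, or any other test set that serves all costs, the program can be solved in polynomial time. Given only $\mathcal G_c$, even its feasibility cannot be decided in polynomial time unless NP = RP. In both statements no initial solution is provided. The method of [18] obtains one from the Gröbner basis of a larger family, and our second result shows that $\mathcal G_c$ alone cannot be expected to do this work.

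The paper has the following plan. In Section 2.1 we apply universal test sets to relaxations of the program, and in Section 2.2 we give the algorithm (Theorem 2.2.3). Sections 3.1 and 3.2 encode a Boolean formula in a family of integer programs. In Section 3.3 we determine the reduced Gröbner basis of this family and deduce the hardness result (Theorem 3.3.2 and its corollaries). Section 4 compares the results with earlier work.

## 2 Solving an Integer Program with a Universal Test Set

### 2.1 Test Sets for Relaxations

**Definition 2.1.1** *A finite set $\mathcal U$ of non-zero integer vectors in the kernel of $A$ is a universal test set if the following holds. Let $\omega\in\mathbf Q^n$ be bounded below on the fibers, with $\omega g\ne0$ for all $g\in\mathcal U$. If $x\in\mathbf N^n$ does not minimize $\omega$ on its fiber, then some $g\in\pm\mathcal U$ satisfies $x-g\ge0$ and $\omega g>0$.*

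The sets $\mathcal G$, $\mathcal H$ and $\mathcal R$ have this property, as does every universal Gröbner basis in the sense of [18, Definition 3.2.1]. The property survives division of each element by the g.c.d. of its entries. We therefore assume that the elements of $\mathcal U$ are primitive and lexicographically positive. In particular no two are parallel.

Put $r=n-m$ and order the columns so that the last $m$ are linearly independent. A kernel vector is then determined by its first $r$ coordinates. For $r\le i\le n$ let
$$X_i=\{x\in\mathbf Z^n: Ax=b,\ x_1,\dots,x_i\ge0\},\qquad C_i=\{w\in\mathbf R^n: Aw=0,\ w_1,\dots,w_i\ge0\}.$$
Thus $X_n$ is the fiber of $b$. Each cone $C_i$ is pointed, and its non-zero vectors are lexicographically positive. Call $\omega\in\mathbf Q^n$ *$i$-admissible* if it is positive on $C_i\setminus\{0\}$ and non-zero on every element of $\mathcal U$.

**Lemma 2.1.2** *Let $\omega$ be $i$-admissible. If $x\in X_i$ does not minimize $\omega$ on $X_i$, then some $g\in\pm\mathcal U$ satisfies $x-g\in X_i$ and $\omega g>0$.*

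*Proof:* Let $y\in X_i$ be cheaper than $x$. Choose $q\in\mathbf N^n$, zero in the first $i$ coordinates, such that $x+q$ and $y+q$ are non-negative. Since $C_n\subseteq C_i$, the cost $\omega$ is bounded below on the fibers. Definition 2.1.1, applied to $x+q$, gives $g$ with $\omega g>0$ and $x+q-g\ge0$. Then $x-g\in X_i$. □

**Lemma 2.1.3** *The primitive generator $h$ of an extreme ray of $C_i$ belongs to $\mathcal U$.*

*Proof:* Let $\eta$ be an integer vector that is non-negative on $C_i$ and vanishes there exactly on the ray. Let $\omega'$ be $i$-admissible. For small rational $\epsilon>0$, the vector $\omega=\eta+\epsilon\omega'$ is $i$-admissible and $\omega h<1$. Lattice points of $C_i$ off the ray cost at least $1$, so $0$ is the only lattice point of $C_i$ cheaper than $h$. Lemma 2.1.2 with $b=0$ and $x=h$ gives $h\in\pm\mathcal U$. Finally, $h$ is lexicographically positive. □

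### 2.2 A Parametric Algorithm

For $d\in\mathbf Z^n$, the *list of $d$* is the sequence $g_1,\dots,g_k$ of those $g\in\mathcal U$ with $dg<0$, sorted so that the vectors $g/|dg|$ increase lexicographically. There are no ties.

**Definition 2.2.1** *Fix $d$ and $0\le j\le k$. A point $x\in X_i$ is $j$-stable in $X_i$ if $X_i$ contains none of the points $x+g_1,\dots,x+g_j$ and none of the points $x-g$ with $g\in\mathcal U\setminus\{g_1,\dots,g_j\}$.*

Being $0$-stable does not depend on $d$. To interpret the definition, put
$$\omega(t)=(\epsilon,\epsilon^2,\dots,\epsilon^r,0,\dots,0)+td,\qquad t_j=\omega(0)g_j/|dg_j|,$$
with $t_0=0$ and $t_{k+1}=\infty$. For small rational $\epsilon>0$, the vector $\omega(0)$ is positive on $\mathcal U$ and $t_0<t_1<\dots<t_k$. The number $\epsilon$ occurs only in the proofs. For $t_j<t<t_{j+1}$, the cost $\omega(t)$ is negative on $g_1,\dots,g_j$ and positive on the rest of $\mathcal U$.

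**Lemma 2.2.2** *Suppose that $x$ is $j$-stable in $X_i$ and that none of $g_1,\dots,g_j$ lies in $C_i$.*

*(1) The point $x$ is a vertex of $conv(X_i)$. It minimizes $\omega(t)$ on $X_i$ for all finite $t\in[t_j,t_{j+1}]$.*

*(2) Let $l\in\{j,j+1\}$ with $1\le l\le k$, let $i'\ge i$, and let $y\in(x+\mathbf Zg_l)\cap X_{i'}$. If $y+g_l\notin X_{i'}$, then $y$ is $l$-stable in $X_{i'}$. If $y-g_l\notin X_{i'}$, then $y$ is $(l-1)$-stable in $X_{i'}$.*

*Proof:* (1) Consider the rational costs that are negative on $g_1,\dots,g_j$ and positive on the rest of $\mathcal U$. They are $i$-admissible by Lemma 2.1.3, so $x$ minimizes each of them by Lemma 2.1.2. They are dense in a non-empty open set, hence $x$ is a vertex. The closure of that set contains the costs $\omega(t)$ in question.

(2) By (1), $x$ minimizes $\omega(t_l)$ on $X_i$. So does $y$, because $\omega(t_l)g_l=0$. Apart from the moves along $g_l$, every move in the definitions of $l$-stability and $(l-1)$-stability strictly decreases $\omega(t_l)$. Such a move takes $y$ out of $X_i$, and hence out of $X_{i'}$. □

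The algorithm restores the missing sign constraints one at a time and then attends to the cost. We write $\mathbf e_i$ for a unit vector.

**A Parametric Algorithm for Integer Programming**

**Step 1:** *Solving the first relaxation.* IF $Ax=b$ has no integer solution, STOP: the program is infeasible. ELSE let $x$ be the lexicographically smallest point of $X_r$.

**Step 2:** *Finding a feasible solution.* FOR $i=r,\dots,n-1$ DO

- Let $g_1,\dots,g_k$ be the list of $-\mathbf e_{i+1}$, and set $j=0$.
- WHILE $x_{i+1}<0$ DO
  - IF $j=k$, STOP: the program is infeasible.
  - Increase $j$ by one. Replace $x$ by $x+\lambda g_j$, where $\lambda$ is the largest integer not exceeding $\lceil -x_{i+1}/(g_j)_{i+1}\rceil$ that keeps the point in $X_i$.
- FOR $l=j-1$ down to $1$, replace $x$ by $x-\lambda g_l$, where $\lambda$ is the largest integer that keeps the point in $X_{i+1}$.

**Step 3:** *Finding an optimal solution.* Let $g_1,\dots,g_k$ be the list of $c$. FOR $j=1,\dots,k$ DO

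- IF $g_j\ge0$, STOP: the program is unbounded.
- ELSE replace $x$ by $x+\lambda g_j$, where $\lambda$ is the largest integer that keeps the point non-negative.

Output $x$.

**Theorem 2.2.3** *Given $A$, $b$, $c$ and a universal test set $\mathcal U$, the algorithm solves $\mathrm{IP}_{\{A,c\}}(b)$, or finds it infeasible or unbounded, with at most $(2m+1)|\mathcal U|$ moves along multiples of elements of $\mathcal U$. After a polynomial time preprocessing of $A$ and $\mathcal U$, it uses*
$$O\big(n^2+n|\mathcal U|(m+\log(1+|\mathcal U|))\big)$$
*arithmetic operations, comparisons and roundings, on numbers of polynomial length.*

*Proof:* In the preprocessing we normalize $\mathcal U$, sort the lists of Step 2, and compute a Hermite normal form of $A$. We also compute a basis $h_1,\dots,h_r$ of the integer kernel in which $h_l$ has its first non-zero entry in position $l$, this entry being positive. All this takes polynomial time [15, Chapter 5].

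With $O(n^2)$ operations we can now find an integer solution of $Ax=b$, if one exists, and reduce it so that $0\le x_l<(h_l)_l$ for $l=1,\dots,r$. A lexicographically positive integer kernel vector with leading position $l$ has $l$th entry at least $(h_l)_l$. Hence $x$ is the smallest point of $X_r$, and it is $0$-stable in $X_r$.

Suppose round $i$ of Step 2 begins with a point that is $0$-stable in $X_i$. We show that it either detects infeasibility correctly or ends with a point that is $0$-stable in $X_{i+1}$. This is clear if $x_{i+1}\ge0$ at the start.

If $x_{i+1}$ is still negative after the move along $g_j$, that move was stopped by a constraint of $X_i$. Thus $g_j\notin C_i$, and by induction and Lemma 2.2.2 (2) the new point is $j$-stable in $X_i$. If the list is exhausted, then $x$ minimizes $\omega(t)$ for all large $t$. It therefore maximizes $x_{i+1}$ on $X_i$, and $X_{i+1}$ is empty.

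Otherwise the move along some $g_j$ makes $x_{i+1}$ non-negative. The bound on $\lambda$ gives $x-g_j\notin X_{i+1}$, so $x$ is $(j-1)$-stable in $X_{i+1}$. None of $g_1,\dots,g_{j-1}$ lies in $C_{i+1}$, since $C_{i+1}\subseteq C_i$. The backward moves are finite, because each $g_l$ has a positive entry among its first $r$ coordinates. By Lemma 2.2.2 (2) they lead through $(j-2)$-stable, $(j-3)$-stable, ... points to a $0$-stable point of $X_{i+1}$.

Step 3 thus begins at a $0$-stable point of the fiber. A vector $g_j\ge0$ with $cg_j<0$ proves unboundedness. If there is none, the step ends at a $k$-stable point. This point minimizes $\omega(0)+tc$ for all large $t$, and hence minimizes $c$.

There are at most $2m+1$ passes through lists. A move takes $O(n)$ operations, and only the list of $c$ remains to be sorted after the preprocessing. Every point visited is a vertex of the integer hull of one of the relaxations, so it has polynomial length [15, Section 17.1]. □

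**Example 2.2.4** Let $A=[1,\dots,1,N]$ with $n\ge3$. The $\binom n2$ vectors $\mathbf e_i-\mathbf e_j$ $(i<j<n)$ and $N\mathbf e_i-\mathbf e_n$ $(i<n)$ form a universal test set. Indeed, let $i$ be the cheapest of the first $n-1$ columns. An optimum, like any point with no improving move, is supported on $\{i,n\}$, and such points of a fiber lie on a line parallel to $N\mathbf e_i-\mathbf e_n$. The Graver basis, on the other hand, contains all $\binom{N+n-2}{n-2}$ vectors $(\alpha,-1)$ with $\alpha\in\mathbf N^{n-1}$ of coordinate sum $N$.

## 3 Hard Integer Programs with a Small Reduced Gröbner Basis

Let $\Phi$ be a formula in conjunctive normal form with at most three literals per clause and with variables indexed by $[p]=\{1,\dots,p\}$. We may assume $p\ge4$, by adding variables fixed by unit clauses.

It is easy to encode $\Phi$ in one fiber. The difficulty is that a Gröbner basis must serve all fibers, including those in which parts of the encoding are missing or relaxed. We arrange that any such defect which matters raises an alarm, and that the alarm switches off constraints by local moves. The alarm is carried by an acyclic circuit, so it cannot sustain itself in the intended fiber.

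### 3.1 A Circuit for the Alarm

A *circuit* is an acyclic directed multigraph of *gates* and *wires*. Ours has input gates $s_1,\dots,s_p$, and every other gate computes a monotone Boolean function of its incoming wires. Any gate may also have incoming *dummy* wires, which it ignores. A *copy gate* repeats the value of one wire.

Each gate has a *scope*, which is a non-empty subset of $[p]$ with at most four elements. The scope of $s_k$ is $\{k\}$. Let $\Gamma_k$ be the set of gates whose scope contains $k$. A *$k$-wire* is a wire with both ends in $\Gamma_k$. A *$k$-evaluation* is obtained by giving arbitrary values to $s_k$ and to each wire entering $\Gamma_k$ from outside, and then evaluating the gates of $\Gamma_k$.

The circuit will contain a gate $Z_{kl}$ of scope $\{k,l\}$ for each pair in $[p]$, and a gate $Y_J$ of scope $J$ for each four-element set $J\subseteq[p]$. The gate $Z_{kl}$ feeds all $Y_J$ with $k,l\in J$ through a tree of copy gates of scope $\{k,l\}$. We call the $Z_{kl}$, these copies and the $Y_J$ the *guarded* gates.

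**Lemma 3.1.1** *In time polynomial in $p$ one can construct such a circuit, of bounded degree, with the following properties.*

*(a) If all inputs are $0$, then all gates are $0$.*

*(b) In every $k$-evaluation the guarded gates of $\Gamma_k$ have a common value. This value is $1$ if $s_k=1$.*

*(c) For each $k$, a directed path of $k$-wires visits every gate of $\Gamma_k$.*

*Proof:* Let $\alpha,\beta$ range over $\{\pm1,\dots,\pm p\}$. For $0\le l\le p+1$ introduce a gate $V(l,\beta)$ of scope $\{l,|\beta|\}\cap[p]$. For $1\le k\le p+1$ let $W(l,\beta,k)$ be a copy of $V(l,\beta)$, with scope $\{l,|\beta|,k\}\cap[p]$. For $\beta<0$ the gate $V(0,\beta)$ is the input $s_{|\beta|}$. The others are defined by
$$V(l,\beta)=\bigvee_{\alpha<\beta}W(l,\alpha,\beta)\qquad\text{if }0\le l\le\beta,\tag{1}$$
$$V(l,\beta)=\bigwedge_{0\le h<l}W(h,\beta,l)\qquad\text{if }l>\max(0,\beta).\tag{2}$$
These definitions are acyclic, as one sees by ordering the pairs $(\beta,l)$ lexicographically. Put
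$$Z_{kl}=\bigvee_{\beta=\pm k}\big(V(l,\beta)\wedge V(p+1,\beta)\big)\ \vee\bigvee_{\beta=\pm l}\big(V(k,\beta)\wedge V(p+1,\beta)\big),\qquad Y_J=\bigvee_{k\in J}\ \bigwedge_{l\in J\setminus\{k\}}Z_{kl}.$$
No conjunction is empty, so (a) holds.

Fix a $k$-evaluation. Call it *complete* if $V(p+1,\beta)=1$ for $\beta=k$ or for $\beta=-k$. In that case (2) gives $V(l,\beta)=1$ for all $l$, so all $Z_{kl}$ equal $1$. If $s_k=1$, then (2) gives $V(l,-k)=1$ for all $l$, and the evaluation is complete.

Now suppose that some $Z_{kl}$ equals $1$. Either the evaluation is complete, or $V(k,\beta)=1$ for some $\beta$. In the second case take the least such $\beta$. If $\beta\ge k$, then (1) produces a smaller one, since all the gates $W(k,\alpha,\beta)$ and $V(k,\alpha)$ lie in $\Gamma_k$. Hence $\beta<k$. By (2), $W(h,\beta,k)=1$ for all $h<k$, and also $W(k,\beta,k)=1$. These gates lie in $\Gamma_k$, so (1) gives $V(h,k)=1$ for all $h\le k$. Rule (2) extends this to all $h$, and again the evaluation is complete.

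Thus the $Z_{kl}$ with $l\ne k$ have a common value. If $k\in J$, every term of $Y_J$ contains one of these gates and one term contains nothing else. So $Y_J$ has the same value, which proves (b).

To bound the degrees, replace the large conjunctions and disjunctions by binary trees, and distribute each output through a binary tree of copies. New gates inherit the scope of the gate they come from. Finally, fix a topological order and, for each $k$, join consecutive gates of $\Gamma_k$ by a dummy wire. This gives (c) and preserves (a) and (b). □

### 3.2 The Family of Integer Programs

Each wire has a *first port* at the gate it leaves and a *second port* at the gate it enters. The ports of a $k$-wire are *$k$-ports*.

A *symbol* of a wire consists of a bit named $T$ and, for each $k$ for which the wire is a $k$-wire, four bits named $F_k,R_k,D_k,E_k$ and a *$k$-tag* in $\{0,1\}$. The tags stand for values of variables of $\Phi$, and we do not count them as bits. The bits $T,F_k,D_k$ are *sent* in the direction of the wire. The bits $R_k,E_k$ are sent against it.

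A wire has one *resource* for each of its symbols, and one further resource $*$. Each port is in one of the following *states*, listed by the vectors of resources they use. Here $\mathbf 1$ is the all-ones vector.

| | holding the symbol $\sigma$ | *wild* states |
|---|---|---|
| first port | $\mathbf e_\sigma$ | $\mathbf e_\rho+\mathbf e_{\rho'}$, for resources $\rho,\rho'$ (possibly equal) |
| second port | $\mathbf 1-\mathbf e_\sigma$ | $\mathbf 1-\mathbf e_*$ and $\mathbf 1$ |

A wire is *matched* if both ports hold the same symbol.

**Observation 3.2.1** *A matched wire uses exactly $\mathbf 1$. Every other pair of states uses more than one unit of some resource.*

Suppose the ports of a gate have been given states. The gate reads the bits sent to it from its own ports, and at a wild port it reads all of them as $1$. For each $k$ in its scope it computes the following Boolean quantities. An empty conjunction is $1$.

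- $F_k$ (fault) is $1$ exactly if one of its $k$-ports is wild or some received bit $F_k$ is $1$.
- $R_k$ (report) is the disjunction of its own $F_k$ and the received bits $R_k$.
- $T$ is $R_k$ if the gate is $s_k$. Otherwise it is the function of the gate, applied to the received bits $T$.
- $D_k$ (done) is the conjunction of the received bits $D_k$ and, if the gate is guarded, of its own $T$.
- $E_k$ (erased) is the conjunction of its own $D_k$ and the received bits $E_k$.

**Definition 3.2.2** *An option of a gate is a choice of states for its ports such that*

*(I) each bit sent at a port that is not wild is at most the computed quantity of the same name, and*

*(II) there is a 0/1 assignment $\xi$ to the scope such that, whenever $E_k=0$, all $k$-ports that are not wild have $k$-tag $\xi_k$. If the gate is $Y_J$ and $T=0$, then $\xi$ must also satisfy all clauses of $\Phi$ whose variables lie in $J$.*

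Options have the following *monotonicity*. Raising a received bit, or putting a port in any wild state, lowers no computed quantity and turns an option into an option.

The *deficiency* of a state is $0$ if it is wild. Otherwise it is one plus the number of zero bits in its symbol. Number the states of the two ports of a wire together as $1,\dots,q$, and give state number $t$, of deficiency $\delta$, the cost $2^{q+1}\delta+2^t$. On a given wire, smaller total deficiency then means smaller cost, and distinct choices of states have distinct costs. The cost of an option is the sum of the costs of its states.

We can now define $A$ and $c$. There is a row for each gate and a row for each resource. The columns are of three kinds.

- An *option column* has a $1$ in the row of its gate and lists the resources used by the option. Its cost is that of the option.
- Each gate $\nu$ has a *doubling column* $2\mathbf e_\nu$ of cost $0$.
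- Each resource $\rho$ has a *slack column* $\mathbf e_\rho$ of cost $0$.

The matrix has full row rank and entries $0,1,2$. The entries of $c$, and the number of non-zero entries in each row and column of $A$, are bounded by an absolute constant.

A *configuration* $P$ is a choice of one option for each gate in some set of gates. We write $a(P)$ for the resources it uses and $c(P)$ for its cost.

**Lemma 3.2.3** *Suppose a configuration includes all gates of $\Gamma_k$, all $k$-wires are matched, and all guarded gates of $\Gamma_k$ have $T=0$. Then the tags on the trees leaving the gates $Z_{kl}$, $l\ne k$, form a satisfying assignment of $\Phi$.*

*Proof:* At a guarded gate with $T=0$, all quantities $D_l$ and $E_l$ vanish. By (II), the $k$-tag and the $l$-tag are constant on the tree of $Z_{kl}$. Any two of these trees reach a common $Y_J$, so they have the same $k$-tag. The variables of any clause lie, together with $k$, in some four-element set $J$. Condition (II) at $Y_J$ shows that the clause is satisfied. □

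**Lemma 3.2.4** *The program $\mathrm{IP}_{\{A,c\}}(\mathbf 1)$ is feasible if and only if $\Phi$ is satisfiable.*

*Proof:* By Observation 3.2.1, the solutions are the configurations on all gates in which every wire is matched. A satisfying assignment gives one: use it for the tags and set all bits to $0$.

Conversely, a solution has no wild port. By (I) and induction along the wires, all $F_k$ vanish, and then so do all $R_k$. By (I) and Lemma 3.1.1 (a), all $T$ vanish. Lemma 3.2.3 now applies. □

### 3.3 The Reduced Gröbner Basis of the Family

**Lemma 3.3.1** *Assume that $\Phi$ has at most one satisfying assignment. Let $P\ne Q$ be configurations on the same set of gates, with $c(Q)\le c(P)$. Then a change of states on a single wire turns $P$ into a cheaper configuration that uses at most the component-wise maximum of $a(P)$ and $a(Q)$.*

*Proof:* Call this maximum the *supply*, and suppose that there is no such change. A port *differs* if its states in $P$ and $Q$ are different. A wire is *clean* if both of its gates are present and it is matched in both $P$ and $Q$.

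**Step 1:** *A port that differs is wild in $P$ or lies on a clean wire.*

Suppose that it is neither. Assume first that the other port of the wire is absent or does not differ. The maximum of two distinct states of one port always dominates a wild state. So the port can be made wild within the supply.

Assume next that both ports differ. Two distinct states of a second port have maximum $\mathbf 1$. Since the wire is not clean, Observation 3.2.1 shows that its supply is at least $\mathbf 1+\mathbf e_\rho$ for some $\rho$. So the ports can take the wild states $\mathbf e_*+\mathbf e_\rho$ and $\mathbf 1-\mathbf e_*$.

In both cases monotonicity gives a configuration, and the deficiency drops. This is a contradiction. In particular, every port that is wild in $Q$ is wild in $P$.

**Step 2:** *In $P$, each bit on a clean wire equals the quantity computed by its sender.*

Otherwise we raise that bit at both ports. The sender still has an option, since it does not read the bit. The receiver has one by monotonicity. The wire still uses $\mathbf 1$, and the cost drops.

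**Step 3:** *Every computed quantity, and every bit on a clean wire, is at least as large in $P$ as in $Q$.*

Treat the quantities in the order $F,R,T,D,E$, each by induction in the direction in which it is sent. By Step 1, a received bit is read at a port that does not differ, or is wild in $P$, or lies on a clean wire. In the first two cases it is at least as large in $P$ as in $Q$. In the third case this follows from Step 2, the induction hypothesis at the sender, and condition (I) for $Q$.

**Step 4:** *If the $k$-tag of a clean wire is different in $P$ and $Q$, then both gates of the wire have $E_k=1$ in $P$.*

In this step, quantities and wild ports refer to $P$ unless stated otherwise. Let $\mathcal B$ be the set of gates that have $E_k=0$ and meet a clean wire whose $k$-tag differs. Suppose $\mathcal B$ is not empty.

By Step 3, a gate of $\mathcal B$ has $E_k=0$ in $Q$ as well. By (II), its $k$-ports that are not wild all have one $k$-tag in $P$ and the opposite one in $Q$. By Step 1, *each $k$-port of a gate of $\mathcal B$ is wild or lies on a clean wire whose $k$-tag differs.* A clean $k$-wire entering a gate of $\mathcal B$ carries the bit $E_k=0$. Hence the gate it leaves also lies in $\mathcal B$.

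Let $\nu$ be the last gate of $\mathcal B$ in topological order. Let $\mathcal A$ consist of $\nu$ and all gates from which $\nu$ is reached by a directed path of clean $k$-wires. Then $\mathcal A\subseteq\mathcal B$.

A clean $k$-wire leaving $\nu$ would enter a gate with $E_k=1$, by the choice of $\nu$. By Step 2, all bits $E_k$ read at $\nu$ are therefore $1$, and so $D_k=0$ at $\nu$. But then a clean $k$-wire leaving $\nu$ would force $D_k=E_k=0$ at its other end. We conclude that all outgoing $k$-ports of $\nu$ are wild. Moreover, tracing the value $D_k=0$ backwards by Step 2, we find a guarded gate in $\mathcal A$ with $T=0$. There are two cases.

*Case 1: some gate of $\mathcal A$ has a wild $k$-port.* By Step 2, the value $F_k=1$ travels from that gate to $\nu$, and then $R_k=1$ travels from $\nu$ to all of $\mathcal A$. In particular, if $s_k\in\mathcal A$, then $T=1$ at $s_k$.

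Consider the $k$-evaluation with $s_k=1$ and with $0$ on all wires from outside $\Gamma_k$. Each $k$-wire entering a gate of $\mathcal A$ is either read as $1$, or is clean and comes from $\mathcal A$. By induction, $T$ at each gate of $\mathcal A$ is at least the value of that gate in this evaluation. By Lemma 3.1.1 (b), all guarded gates of $\mathcal A$ have $T=1$, a contradiction.

*Case 2: no gate of $\mathcal A$ has a wild $k$-port.* Then no $k$-wire leaves $\nu$. By Lemma 3.1.1 (c), $\nu$ is the last gate of $\Gamma_k$ and $\mathcal A=\Gamma_k$. Thus all $k$-wires are clean, with $k$-tags that differ.

By Step 2, the quantities $T$ on $\Gamma_k$ form a $k$-evaluation. One guarded gate has $T=0$, so by Lemma 3.1.1 (b) all guarded gates of $\Gamma_k$ have $T=0$. By Step 3 the same is true in $Q$. Lemma 3.2.3, applied to $P$ and to $Q$, gives two satisfying assignments that differ in variable $k$. This contradicts the hypothesis and completes Step 4.

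**Step 5:** *$P$ is cheaper than $Q$ on every wire on which they differ.*

By Steps 1 and 3, no port has larger deficiency in $P$ than in $Q$. If the total deficiency of the wire is smaller in $P$, we are done. Otherwise either every port of the wire that differs is wild in both configurations, or the wire is clean and only its tags differ.

In these cases, replace the states of $P$ on this wire by those of $Q$. No computed quantity changes, and by Step 4 condition (II) is unaffected. The result is a configuration within the supply, so by assumption it is not cheaper than $P$. Since distinct choices have distinct costs, it is more expensive.

Summing over the wires gives $c(P)<c(Q)$, which is the final contradiction. □

**Theorem 3.3.2** *From $\Phi$ one can construct in polynomial time a matrix $A\in\{0,1,2\}^{m\times n}$ of full row rank, a cost $c\in\mathbf N^n$ and a set $\mathcal F$ of $O(n)$ vectors with the following properties.*

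*(1) The entries of $c$, the number of non-zero entries in each row and column of $A$, and the $\ell_1$-norms of the elements of $\mathcal F$ are bounded by an absolute constant.*

*(2) $\mathrm{IP}_{\{A,c\}}(\mathbf 1)$ is feasible if and only if $\Phi$ is satisfiable.*

*(3) If $\Phi$ has at most one satisfying assignment, then $\mathcal F$ is the reduced Gröbner basis of $\mathrm{IP}_{\{A,c\}}$, for every choice of tie-breaking order.*

*Proof:* Take $A$ and $c$ from Section 3.2, so that (2) is Lemma 3.2.4. Call a point of $\mathbf N^n$ *small* if it consists either of two options of one gate (possibly equal), or of one option at each of one or both gates of a wire, together with at most three units of each slack of that wire.

There are $O(n)$ small points. The fiber of each has a bounded number of points, all of bounded norm, and can be listed. Let $\mathcal F$ consist of the vectors $\alpha-\beta$, where $\alpha$ is component-wise minimal among the small points that do not minimize $c$ on their fibers, and $\beta$ is a chosen minimizer in the fiber of $\alpha$. This gives (1).

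Now assume the hypothesis of (3). Let $x\in\mathbf N^n$, and suppose that some point $x^*\ne x$ minimizes $c$ on the fiber of $x$. We claim that $x$ dominates a small point that does not minimize $c$ on its own fiber.

If $x$ contains two options of one gate, they form such a point. Indeed, they can be replaced by the doubling column and slack columns, which cost nothing. For the same reason $x^*$ has at most one option at each gate.

If $x$ too has at most one option at each gate, then $x$ and $x^*$ give configurations $P$ and $Q$ on the same set of gates, namely those with odd right hand side. Within a fiber, the configuration determines the remaining variables, so $P\ne Q$. Lemma 3.3.1 provides an improving change on one wire. It needs at most three additional units of each resource. These units are present as slack in $x$, since both $a(P)$ and $a(Q)$ are bounded by the right hand side. The options changed and the slack consumed form the required small point.

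It follows that every fiber has a unique minimizer of $c$, so tie-breaking plays no role. It also follows that all minimal non-optimal points are small. Hence $\mathcal F$ is the reduced Gröbner basis. □

Valiant and Vazirani [19] proved that NP = RP if some polynomial time algorithm decides satisfiability correctly for all formulas with at most one satisfying assignment. The standard conversion to clauses of at most three literals preserves the number of satisfying assignments. We therefore obtain the following.

**Corollary 3.3.3** *Unless NP = RP, no polynomial time algorithm decides the feasibility of $\mathrm{IP}_{\{A,c\}}(b)$ from $A$, $b$, $c$ and the reduced Gröbner basis of $\mathrm{IP}_{\{A,c\}}$. This remains true for $b=\mathbf 1$ and data as in Theorem 3.3.2 (1).*

The complexity of the problem can be located exactly. Recall that UP is the class of languages accepted by nondeterministic polynomial time machines with at most one accepting computation on each input.

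**Corollary 3.3.4** *A language $L$ lies in UP if and only if there is a polynomial time map $w\mapsto(A,b,c,\mathcal G_c)$ such that $\mathcal G_c$ is always the reduced Gröbner basis of $\mathrm{IP}_{\{A,c\}}$, with ties broken lexicographically, and $w\in L$ exactly when $\mathrm{IP}_{\{A,c\}}(b)$ is feasible.*

*Proof:* The Cook–Levin reduction can be made to preserve the number of witnesses [1, Chapter 2]. For $L$ in UP it produces formulas with at most one satisfying assignment, and we apply Theorem 3.3.2.

Conversely, a non-empty fiber has exactly one point $x$ such that $x-g$ is infeasible for all $g\in\mathcal G_c$, namely its optimum. This point is a vertex of the integer hull, so it has polynomial length. A machine that guesses and checks it has at most one accepting computation. □

In particular, a deterministic reduction of this kind from an NP-complete language exists if and only if NP = UP.

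**Remark 3.3.5** The problem stays hard when an optimal solution is known for a right hand side that differs from $b$ by one unit. On the dummy wire leaving $s_1$, let the second port hold the all-zero symbol $\sigma$, and give the first port the wild state $\mathbf e_\sigma+\mathbf e_*$. Match all other wires, with tags $0$ and with bits equal to the computed quantities. Then $T=1$ at $s_1$. Lemma 3.1.1 (b), used first for variable $1$ and then for every $k$, shows that all guarded gates have $T=1$. We thus have an explicit solution for the right hand side $\mathbf 1+\mathbf e_*$. Its cost is $O(n)$, so the reduced Gröbner basis leads from it to the optimum in $O(n)$ steps.

## 4 Comparison with Known Results

Polynomial time algorithms from a given Graver basis are due to De Loera, Hemmecke, Onn and Weismantel [6] and to Hemmecke, Onn and Weismantel [10]. De Loera, Hemmecke and Lee [5] bounded the number of steepest descent steps by the size of the Graver basis. Koutecký, Levin and Onn [11] obtained a strongly polynomial algorithm from an oracle for best Graver steps. Theorem 2.2.3 needs only the smaller set $\mathcal G$, and Example 2.2.4 shows that the saving can be exponential. The Graver methods also handle upper bounds on the variables, and [10] handles separable convex costs. We make no such claim for $\mathcal G$.

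Several ideas in Section 2 have earlier sources. Moving the cost along a line is the parametric method of Gass and Saaty [8]. It is also the principle of the Gröbner walk [3], and our sorted lists use the symbolic perturbation of the generic walk [7]. A Gröbner walk converts a whole basis at each wall, whereas we move a single point. Sturmfels and Thomas [17] identified $\mathcal G$ with the edge directions of the fibers, and Onn and Rothblum [14] used edge directions algorithmically in the presence of a linear optimization oracle. Restoring sign constraints one at a time is the project-and-lift scheme of Hemmecke and Malkin [9], [12].

In Section 3, the doubling columns imitate the Rees-like algebras of McCullough and Peeva [13]. The overlapping partial assignments resemble those of Sherali and Adams [16]. The ordering of the variables in Lemma 3.1.1 was suggested by consensus protocols with a rotating coordinator [2].

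One case is not settled here. Suppose that $\mathcal G_c$ is supplied together with a feasible solution for the same right hand side $b$. The optimum is then a unique and easily checked certificate for either answer to a question about the optimal value. So that problem is not NP-hard under many-one reductions unless NP = coNP. We do not know whether it can be solved in polynomial time when the data are written in binary.
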